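# Boosting Policies from Realizability Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosting builds a policy by repeatedly fitting a weak learner to the policy gradient. Its known global guarantees need a base class that can represent the improvement of every policy met in training. If the class merely contains an optimal policy, learning can take exponentially many episodes in the horizon $H$. We show that this weaker assumption suffices when each single action has a small effect, as in finely discretized diffusions. Let $\kappa$ be the total control energy of the environment. After a fixed reweighting of the time steps, a policy whose functional gradient is at most $\xi$ is within $\tilde O(\xi^{\exp(-\kappa)})$ of the optimum, for every horizon, state space and policy class. The exponent is sharp. The resulting boosting algorithm finds an $\varepsilon$-optimal policy with a number of episodes proportional to $H\varepsilon^{-O(e^\kappa)}$. No algorithm with linear dependence on $H$ can improve this exponent beyond a constant factor. With resets to visited states, $e^{O(\kappa)}\mathrm{poly}(H,1/\varepsilon)$ samples suffice, and we prove that no such bound is possible without them.

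**Categories and Subject Descriptors:** [Machine learning]: Reinforcement learning

**General Terms:** Algorithms, Theory

**Keywords:** Policy gradient, boosting, realizability, sample complexity

## 1. INTRODUCTION

A supervised learner needs a hypothesis class that contains its target. A reinforcement learner faces a moving target, because the best action at a state depends on the mistakes the current policy will make later. A class that contains the optimal policy need not contain these intermediate targets.

This difficulty is central to boosting approaches. NPPG [12] and PolicyBoost [23] apply gradient boosting [8] directly to the expected reward. Yu et al. [23] analyze convergence to the best actions observed in a sample, and point out that these need not be the truly best actions. Later work proves global optimality by assuming that the class is closed under policy improvement [4, 18]. Without such closure, exponential lower bounds hold even when an exploratory distribution is supplied [15].

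In this paper, we give a condition on the environment under which closure can be dropped, and determine what dropping it costs. The condition comes from the form of the gradient in [23]. There, a trajectory is a sequence of states, and an action enters through the ratio $p(s'|s,a)/p^\pi(s'|s)$. We ask that such ratios be within about $\sqrt{\kappa/H}$ of one. Many small effects can still add up to a constant change in value. The results are as follows.

- **Gradient domination (Theorem 1).** A time-weighted gradient of at most $\xi$ implies a suboptimality of at most $300\ln^3(1/\xi)\,\xi^{\exp(-\kappa)}$.
- **Boosting (Theorem 2).** The RampBoost algorithm uses only a weak learner and $H\varepsilon^{-7e^\kappa-o(1)}$ episodes, up to factors for the actions and the learner.
- **Resets (Theorem 3).** With resets, squaring the classification costs gives a fixed polynomial times $e^{O(\kappa)}$.
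- **Optimality (Theorem 4).** Without resets, every algorithm needs nearly $H\varepsilon^{-2e^\kappa}$ episodes when the horizon and the action set are large. For every fixed power of $H$, the power of $1/\varepsilon$ must grow exponentially in $\kappa$.

The number $e^\kappa$ bounds the second moment of the likelihood ratio between the state trajectories of two policies. Under closure, such mismatch coefficients multiply the error. Under realizability alone, the coefficient moves into the exponent.

The next section gives the setting and earlier work. RampBoost is presented after it, followed by the lower bounds and the conclusion.

## 2. BACKGROUND

### 2.1 Reinforcement Learning and Control Energy

An episode visits states $s_1,\dots,s_{H+1}$ in a standard Borel space, and each state records its time step. There are $A$ actions and an unknown kernel $P(\cdot|s,a)$. A reward $R\in[0,1]$ is observed at the end, with a law determined by $s_{H+1}$. Rewards on state transitions are covered by keeping their running total in the state.

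A policy $\pi$ maps each state to a probability vector in $\mathbb R^A$, and $\pi_0$ is the uniform policy. We write $P^\pi$ for the state kernel of $\pi$, $\rho(\pi)$ for its expected reward, and $V^\pi_t,Q^\pi_t$ for its value functions. The optimal values are $\rho^*$ and $V_t^*$.

The environment has *control energy* $\kappa>0$ if, for all $s,a,a'$, the ratio $\theta=dP(\cdot|s,a')/dP(\cdot|s,a)-1$ exists and

$$E_{s'\sim P(\cdot|s,a)}\,e^{\lambda\theta(s')}\le\exp\Big(\frac{\lambda^2\kappa}{2H}\Big)\qquad\text{for all }\lambda\ge0.\tag{1}$$

The left side is jointly convex in the two measures, so Eq.(1) also holds between $P^{\pi'}(\cdot|s)$ and $P^\pi(\cdot|s)$. Letting $\lambda\to0$ gives

$$E\theta=0,\qquad E\theta^2\le\kappa/H.\tag{2}$$

By Hoeffding's lemma, $|\theta|\le\sqrt{\kappa/H}$ is sufficient. For example, consider $dX=b(X,a)\,dt+\sigma\,dW$ on $[0,T]$ with bounded $b$. Its Markov chain approximation [14] with step $\Delta=T/H$ moves by $\pm\sigma\sqrt\Delta$ with probabilities $(1\pm b\sqrt\Delta/\sigma)/2$. One may take

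$$\kappa=(1+o(1))\,T\sup_{x,a,a'}|b(x,a)-b(x,a')|^2/\sigma^2,$$

which stays bounded as $H\to\infty$. No smoothness of $b$ is needed.

### 2.2 Weak Learners and Realizability

We assume *realizability*: a class $\Pi$ contains a policy $\pi^*$ with $\rho(\pi^*)=\rho^*$. The kernels of different actions are mutually absolutely continuous, so $\pi^*$ acts optimally at almost every state visited by any policy. Nothing is assumed about value functions.

The class is accessed through an agnostic weak learner, in the sample form of the definition in [4]. Given examples $(s_i,y_i)$ with $y_i\in\mathbb R^A$, it returns a policy $h$ from a finite class $\mathcal H$ such that

$$\sum_i y_i^\top(h-\pi_0)(s_i)\ \ge\ \alpha\sum_i y_i^\top(\pi-\pi_0)(s_i)$$

for every $\pi\in\Pi$ that makes the right side positive. Here $\alpha\in(0,1]$. Exact cost-sensitive classification over $\Pi=\mathcal H$ has $\alpha=1$.

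### 2.3 Previous Guarantees

Conservative policy iteration [10, 18] and its boosted form [4] reach the optimum under closure and bounded distribution mismatch. Other analyses assume that the advantage functions of the iterates can be fitted [1], or assume gradient domination itself [20].

The closest positive result is due to Bhandari and Russo [3]. For finite horizons and separate parameters at each step, they show under regularity conditions that realizability makes *exact* stationary points optimal. Their argument is a backward induction, as in PSDP [2]. For approximate solutions the induction can amplify errors exponentially [13]. Even when $|\theta|\le\sqrt{\kappa/H}$, a step-by-step bound loses $(1+\sqrt{\kappa/H})^H\approx e^{\sqrt{\kappa H}}$. Chen et al. [5] obtain polynomial rates under an additional decomposition inequality, which they verify in specific control models.

Li [15] studies realizability with access to an exploratory reset distribution. He proves an $\exp(\Omega(H))$ lower bound under all-policy concentrability, and a complexity of $\exp(\Theta(\sqrt H))$ under pushforward concentrability. Polynomial sample bounds are known with few latent states and stronger reset access [13]. For diffusions, Mou [16] uses ellipticity to justify value function approximation, whereas we approximate only the policy.

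## 3. RAMPBOOST

### 3.1 Weighted Functional Gradient

Given weights $\omega_t\in[0,1]$, we move $\pi$ toward $\pi'$ by using $\pi+\beta\omega_t(\pi'-\pi)$ at step $t$. Let $\theta_t=\frac{dP^{\pi'}(\cdot|s_t)}{dP^\pi(\cdot|s_t)}(s_{t+1})-1$. The new policy has value $E_\pi[R\prod_t(1+\beta\omega_t\theta_t)]$, whose derivative at $\beta=0$ is

$$D_\pi(\pi')=E_\pi\Big[R\sum_t\omega_t\theta_t\Big]=\sum_t\omega_t\,E_\pi\big[(P^{\pi'}-P^\pi)V^\pi_{t+1}(s_t)\big].\tag{3}$$

Define the local regret and the remaining regret of $\pi$ by

$$\ell_t=V_t^*-P^\pi V^*_{t+1}\ge0,\qquad G_t=V_t^*-V_t^\pi\in[0,1].$$

They satisfy $G_t=\ell_t+P^\pi G_{t+1}$ and $G_{H+1}=0$. Along a trajectory of $\pi$ we therefore have

$$G_t(s_t)=E_\pi\Big[\sum_{v\ge t}\ell_v\,\Big|\,s_1,\dots,s_t\Big],\qquad \rho^*-\rho(\pi)=E_\pi\sum_v\ell_v.\tag{4}$$

**Lemma 1**
*For $\pi'=\pi^*$,*
$$D_\pi(\pi^*)=E_\pi\sum_{v=1}^H\ell_v\Big(\omega_v-\sum_{t<v}\omega_t\theta_t\Big).$$

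*Proof.* Since $V^\pi=V^*-G$ and $P^{\pi^*}V^*_{t+1}=V_t^*$,

$$(P^{\pi^*}-P^\pi)V^\pi_{t+1}(s_t)=\ell_t-E_\pi[\theta_tG_{t+1}\mid s_t].$$

By Eq.(4), $E_\pi[\theta_tG_{t+1}]=E_\pi[\theta_t\sum_{v>t}\ell_v]$. Multiply by $\omega_t$ and exchange the sums. ■

A mistake at step $v$ thus gives a useful signal at that step and a possibly misleading signal at earlier steps. The misleading part is a martingale. We let the weights grow just fast enough to stay above it.

### 3.2 Global Convergence

For $\xi\in(0,1/e]$, set

$$\Lambda=\ln\frac1\xi,\qquad L=\Lambda e^{-\kappa},\qquad u_t=Le^{\kappa(t-1)/H},\qquad\omega_t=e^{u_t-\Lambda}.\tag{5}$$

**Theorem 1**
*With the weights of Eq.(5), every policy with $D_\pi(\pi^*)\le\xi$ satisfies*
$$\rho^*-\rho(\pi)\le300\,\ln^3(1/\xi)\;\xi^{\exp(-\kappa)}.$$

*Proof.* If $L<2$ the right side exceeds one, so assume $L\ge2$. Let

$$w_t=e^{u_t},\qquad M_v=\sum_{t<v}w_t\theta_t,\qquad c=1/\Lambda,\qquad Y_v=\max_{t\le v}\big(M_t-(1-c)w_t\big)_+,$$

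with $Y_0=0$. Then $w_v-M_v\ge ce^L-Y_v$. The process $Y$ is adapted and nondecreasing, so Eq.(4) gives

$$E\sum_v\ell_vY_v=E\sum_t(Y_t-Y_{t-1})G_t\le EY_H.$$

Dividing Lemma 1 by $\xi$, we obtain

$$ce^L\big(\rho^*-\rho(\pi)\big)\le1+EY_H.\tag{6}$$

To bound $EY_H$, first note that

$$U_v:=\frac\kappa H\sum_{t<v}w_t^2\le\int_L^{u_v}\frac{e^{2u}}u\,du\le\frac{e^{2u_v}}{2u_v-2}.$$

The last step holds because the derivative of $e^{2u}/(2u-2)$ is at least $e^{2u}/u$ for $u\ge2$.

We use the standard stitching of linear boundaries (see [9]). Cover $[L,\Lambda]$ by at most $\Lambda^2$ intervals $(u-c,u]$ with $u\in[L,\Lambda]$. Fix one, and let $I$ be the set of steps $v$ with $u_v$ in it. Put

$$U=\frac{e^{2u}}{2u-2},\qquad b=(1-c)^2e^u,\qquad\lambda=b/U.$$

For $v\in I$ we have $U_v\le U$ and $(1-c)w_v\ge b$. By Eq.(1), $\exp(\lambda M_v-\lambda^2U_v/2)$ is a supermartingale. Ville's inequality gives

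$$\Pr\Big[\max_{v\in I}M_v\ge b+x\Big]\le\exp\Big(-\frac{b^2}{2U}-\lambda x\Big).$$

Now $1/\lambda\le2e^u$ and $b^2/(2U)=(1-c)^4(u-1)\ge u-5$. Integrating over $x\ge0$, the interval contributes at most $2e^5$ to $EY_H$. Hence $1+EY_H\le1+2e^5\Lambda^2\le300\Lambda^2$, and Eq.(6) finishes the proof. ■

**Gaussian transitions.** Suppose the actions shift the mean of a Gaussian transition by at most $\sqrt{\kappa/H}$ in Mahalanobis distance. The ratio is then lognormal and violates Eq.(1). Theorem 1 still holds, with a larger constant, if $H\ge C\kappa\Lambda^5$ for a large absolute $C$.

To see this, truncate $\theta$ from above at $\tau=\Lambda^{-2}$. The Gaussian bounds $E\theta^2\le e^{\kappa/H}-1$ and $E(\theta-\tau)_+\le2\sqrt{\kappa/H}\,e^{-\tau^2H/(16\kappa)}$ pass to mixtures by convexity. The removed parts add at most one to $EY_H$. The proof uses Eq.(1) only at $\lambda w_t\le2\Lambda$. In that range the truncated ratio satisfies it with $\kappa(1+O(1/\Lambda))$, by $e^x\le1+x+x^2e^{x_+}/2$. This changes the exponent $b^2/(2U)$ by $O(1)$.

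### 3.3 Fitting the Gradient

The weak learner captures only a fraction of the best correlation. We amplify it by least squares boosting with one extra direction, an idea from agnostic boosting [7, 11].

Let $\mathcal D$ be a distribution of states, and write $\langle y,f\rangle=E_{\mathcal D}[y^\top f]$. Let $y$ be a target with $\|y\|\le B$, where $B\ge1$. A *sample* is a list of $n$ examples $(s_i,\hat y_i)$ in which a uniformly chosen state has law $\mathcal D$. For every difference $f$ of two policies, we require $\frac1n\sum_i\hat y_i^\top f(s_i)$ to have mean $\langle y,f\rangle$, with variance and absolute value both at most $\sigma^2$.

The procedure $\mathrm{Fit}(\zeta)$, for $\zeta\in(0,1)$, starts from the score function $g=0$ and sets $\eta=\alpha\zeta/8$. Let $\pi_g$ be the deterministic greedy policy of $g$. Each round has two steps.

1. Draw a fresh batch of samples, and obtain $h$ from the weak learner on the residuals $\hat y_i-g(s_i)$.
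2. If some $f\in\{h-\pi_0,\ \pi_0-\pi_g\}$ has empirical correlation at least $2\eta$ with the residuals, add $\eta f$ to $g$. Otherwise return $\pi_g$.

**Lemma 2**
*With batches of $O\big((\sigma^2+B^2)\eta^{-2}\ln\frac{B|\mathcal H|}{\eta\delta}\big)$ samples, with probability $1-\delta$ the procedure makes at most $B^2/\eta^2$ updates and returns $\pi_g$ with $\langle y,\pi^*-\pi_g\rangle\le\zeta$.*

*Proof.* Suppose that in each round the empirical correlations are accurate to $\eta$ for $\pi^*-\pi_0$, for $\pi_0-\pi_g$, and for all $h-\pi_0$ with $h\in\mathcal H$. Each of these directions has pointwise norm at most one. An update has $\langle y-g,f\rangle\ge\eta$, so it lowers $\|y-g\|^2$ by at least $\eta^2$. This bounds the number of updates. It also keeps $\|g\|\le2B$ and $\sup_s|g(s)|\le B^2/\eta$. Bernstein's inequality and a union bound then give the supposed accuracy, round by round.

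At termination, the weak learning condition gives $\langle y-g,\pi^*-\pi_0\rangle\le2\eta/\alpha+\eta$. We also have $\langle y-g,\pi_0-\pi_g\rangle\le3\eta$ and $\langle g,\pi^*-\pi_g\rangle\le0$. The three bounds sum to at most $\zeta$. ■

### 3.4 The RampBoost Algorithm

Algorithm 1 combines the fitted directions by conservative mixture steps [10], giving a two-level ensemble as in [4]. The new ingredient is the ramp $\omega_t$, which scales both the examples and the steps.

---

**Algorithm 1** RampBoost

**Input:** control energy $\kappa$, tolerance $\xi$, weak learner

**Procedure:**

1. Set $\omega_t$ by Eq.(5), $\beta=\xi/(16(1+\kappa))$, and $\pi=\pi_0$.
2. Use each episode of $\pi$ as a sample with the $H$ examples $\big(s_t,\ H\omega_tR\,\mathbf e_{a_t}/\pi(a_t|s_t)\big)$, where $\mathbf e_a$ is a unit vector.
3. Let $\pi_g=\mathrm{Fit}(\xi/8)$ and $\pi'=(1-\beta)\pi_g+\beta\pi_0$.
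4. Estimate $D_\pi(\pi')$ to accuracy $\xi/8$. If the estimate is at most $\xi/2$, **return** $\pi$.
5. Replace $\pi$ by $\pi+\beta\omega_t(\pi'-\pi)$ at each step $t$, and go to line 2.

---

**Theorem 2**
*With probability $1-\delta$, RampBoost returns a policy satisfying the bound of Theorem 1 after*
$$\tilde O\Big(HA^2(1+\kappa)^3\,\alpha^{-4}\,\xi^{-7}\ln\frac{|\mathcal H|}\delta\Big)$$
*episodes. Its running time, counting each call to the weak learner or to a base policy as one step, is polynomial in this number. For fixed $\kappa$, accuracy $\varepsilon$ is reached with $\xi=\varepsilon^{e^\kappa+o(1)}$.*

*Proof.* We first check the conditions of Lemma 2. Let $\mathcal D$ be the law of $s_t$ under $\pi$ at a uniform step, and let $y(s_t)=H\omega_t\big(Q_t^\pi(s_t,\cdot)-V^\pi_t(s_t)\big)$. Then $D_\pi(\pi')=\langle y,\pi'-\pi\rangle$. By Eq.(2) and Cauchy–Schwarz,

$$\|y\|^2\le A\kappa\sum_tE\,\mathrm{Var}(V^\pi_{t+1}\mid s_t)\le A\kappa.$$

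So we can take $B^2=A(1+\kappa)$. An episode gives the unbiased estimate $R\sum_t\omega_tf(a_t|s_t)/\pi(a_t|s_t)$ of $\langle y,f\rangle$. Its inner sum is a martingale, because $f$ sums to zero over the actions. All iterates have $\pi(a|s)\ge\beta/A$, so $\sigma^2=2AH/\beta$ is valid.

Lemma 2 gives $D_\pi(\pi^*)\le D_\pi(\pi_g)+\xi/8$. Eqs.(2) and (3) give $|D_\pi|\le\sqrt\kappa$, so the mixing in line 3 loses at most $2\beta\sqrt\kappa\le\xi/8$. If the algorithm returns, then $D_\pi(\pi^*)\le\xi$ and Theorem 1 applies.

Otherwise $D_\pi(\pi')\ge\xi/4$. With $Z_t=\prod_{v\le t}(1+\beta\omega_v\theta_v)$,

$$Z_H-1-\beta\sum_t\omega_t\theta_t=\beta\sum_t\omega_t\theta_t(Z_{t-1}-1).$$

The terms on the right are orthogonal, and $E(Z_t-1)^2\le e^{\beta^2\kappa}-1\le2\beta^2\kappa$. The right side thus has $L^2$ norm at most $2\beta^2\kappa$. Line 5 therefore raises the value by at least $\beta\xi/4-2\beta^2\kappa\ge\beta\xi/8$, and is executed at most $8/(\beta\xi)$ times. Multiplying by the number of rounds and the batch size in Lemma 2, with a union bound over the calls, gives the result. ■

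### 3.5 Incorporating Resets

Suppose the agent can restart from any state it has visited. It can then estimate all action values at one state and apply a nonlinear function to them. We run PSDP [2] with *squared* costs. Errors then propagate in $L^2$, where an estimate like those for backward stochastic differential equations [6] applies.

**Theorem 3**
*With resets, an $\varepsilon$-optimal policy can be found with probability $1-\delta$ using*
$$e^{O(\kappa)}\,\mathrm{poly}\big(H,A,1/\alpha,1/\varepsilon,\ln(|\mathcal H|/\delta)\big)$$
*samples and steps of computation. The polynomial does not depend on $\kappa$, and Eq.(2) suffices in place of Eq.(1).*

*Proof.* We build $\pi$ backward from step $H$. At step $t$, the function $Q=Q_t^\pi$ is already determined. Define

$$c(s,a)=\big(\max_{a'}Q(s,a')-Q(s,a)\big)^2.$$

Draw $s_t$ under $\pi_0$ and run $\lceil16A/\zeta^2\rceil$ rollouts per action. The plug-in estimate $\hat c$ lies in $[0,1]$ and has bias at most $\zeta/2$. Apply Lemma 2 with $y=-E[\hat c\mid s]$, $B^2=A$ and $\sigma^2=1$, and use its output at step $t$. Then

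$$E\,c(s_t,\pi)\le E\,c(s_t,\pi^*)+2\zeta.$$

Below, all norms are in $L^2$ of the state distributions of $\pi_0$. Let $d(s)$ be $\sqrt{\kappa/H}$ times the standard deviation of $G_{t+1}$ under $P^{\pi_0}(\cdot|s)$. By Eq.(2), each action changes the mean of $G_{t+1}$ by at most $d(s)$ relative to $\pi_0$. Since $Q^*_t(s,a)-Q(s,a)$ is exactly that mean,

$$\sqrt{c(s,\pi^*)}\le2d(s),\qquad\ell_t(s)\le\sqrt{c(s,\pi)}+2d(s).$$

Hence $\|\ell_t\|\le4\|d\|+\sqrt{2\zeta}$. From $G_t=\ell_t+P^\pi G_{t+1}$ we get

$$\|G_t\|\le\|P^{\pi_0}G_{t+1}\|+5\|d\|+\sqrt{2\zeta}.$$

The variance decomposition reads $\|P^{\pi_0}G_{t+1}\|^2+(H/\kappa)\|d\|^2=\|G_{t+1}\|^2$. By Cauchy–Schwarz,

$$\|G_t\|\le\sqrt{1+25\kappa/H}\;\|G_{t+1}\|+\sqrt{2\zeta}.$$

Thus $\rho^*-\rho(\pi)\le He^{25\kappa/2}\sqrt{2\zeta}$. Take $\zeta=\varepsilon^2e^{-25\kappa}/(2H^2)$. ■

## 4. LOWER BOUNDS

We construct environments in which rare later mistakes cancel almost all the signal at earlier steps. The cancellation holds for all derivatives up to any prescribed order. We then hide the states so that no algorithm can exploit them.

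### 4.1 Two Tools

For $x\in\{\pm1\}^H$ write $x_S=\prod_{s\in S}x_s$, and let $\hat f(S)=E[f(x)x_S]$ under uniform signs.

**Lemma 3**
*For every $j$ there is $\eta_j>0$ with the following property. Let $\mathbb Q$ be a product law on signs with means $|\mu_s|\le1/2$. Suppose its density relative to the uniform law exceeds $K$ with $\mathbb Q$-probability at most $\eta_j$. Then there is a function $0\le f\le2K$ with $\hat f(S)=\prod_{s\in S}\mu_s$ for all $|S|\le j$.*

*Proof.* Let $\mathcal G$ be the event that the density is at most $K$. It suffices to find $0\le\psi\le2\cdot1_{\mathcal G}$ with $E_{\mathbb Q}[\psi p]=E_{\mathbb Q}p$ for all polynomials $p$ of degree at most $j$. We can then multiply $\psi$ by the density.

If no such $\psi$ exists, convex separation gives a $p$ with $E_{\mathbb Q}p>2E_{\mathbb Q}[p_+1_{\mathcal G}]$. By Cauchy–Schwarz, $\|p\|_1<2\sqrt{\eta_j}\,\|p\|_2$ under $\mathbb Q$. But hypercontractivity gives $\|p\|_2\le C^j\|p\|_1$, with an absolute $C$, for independent bits whose outcomes have probability at least $1/4$ [17, Ch. 10]. This is a contradiction for small $\eta_j$. ■

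Call an environment a *sign process* if its actions are $\mathbb Z_A$, its state at step $t$ lies in $\{\pm1\}^{t-1}$, its reward is Bernoulli with mean in $[1/4,3/4]$, and always playing $0$ is optimal. For an action sequence $\mathbf a$, let $q(\mathbf a)=2\rho(\mathbf a)-1$, and put $g=q(\mathbf 0)$. The next lemma uses the familiar device of a random decoder [13, 15, 19].

**Lemma 4**
*Suppose a sign process has $g>0$ and $Eq^2\le\nu\le g^2/48$ under uniform actions. Then there is a class $\Pi$ of at most $\lceil H\ln A/\nu\rceil$ policies with the following property. Every algorithm using at most $1/(16\nu)$ episodes has expected suboptimality above $g/5$ in some environment that has the same control energy and an optimal policy in $\Pi$.*

*Proof.* Draw $N=\lceil H\ln A/\nu\rceil$ uniform sequences $\mathbf w^i$. For fixed $\mathbf a$, Chernoff's bound shows that

$$\frac1N\sum_iq(\mathbf a-\mathbf w^i)^2\le3\nu\tag{7}$$

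fails with probability at most $e^{(e-4)N\nu}<A^{-H}$. Fix sequences for which Eq.(7) holds for all $\mathbf a$, and let $\Pi$ consist of them.

In environment $i$, action $a$ at step $t$ has the effect of $a-w^i_t$. The signs $x$ are displayed as $(t,l,x\odot k_{t,l})$. Here $l$ is a fresh uniform label, $k$ is a table of sign vectors, and $\odot$ is the coordinatewise product. For each table this is a Markov environment with unchanged ratios, and $\mathbf w^i$ is optimal in it.

Choose the table uniformly, and append one test episode of the returned policy to the $m$ training episodes. Unless a label repeats, the displayed states are independent noise. As the label set grows, the interaction therefore converges in total variation to a law $\mathbb P_i$ in which the states are noise and actions $\mathbf a$ earn a Bernoulli reward of mean $(1+q(\mathbf a-\mathbf w^i))/2$. Let $\mathbb P_0$ be the same law with fair rewards.

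Each training reward adds at most $-\frac12\ln(1-q^2)\le\frac23q^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. Leaving out the test reward, Eq.(7) bounds the average divergence by $2m\nu\le1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. Since $0\le q_+\le g$, the average value of $q$ in the test episode is at most $\sqrt{3\nu}+g/4\le g/2$. The limiting average suboptimality is thus at least $g/4$. ■

### 4.2 A Flat Environment

Let $\kappa'=\kappa(1-1/A)^2$, $c_1=1$, and $c_n=9n$ for $n\ge2$.

**Lemma 5**
*Fix $A\ge2$, $\kappa$, $n\ge1$ and $0<k<\kappa'/c_n$. Let $L\to\infty$, $\Lambda=Le^k$ and $H\ge e^L$. There is a sign process of control energy $\kappa$ such that, uniformly in $H$:*

1. *$\rho(\pi_0)=1/2$ and $g\ge e^{-L}/(16\Lambda)$;*
2. *$Eq^2=o\big(e^{-2\Lambda}/H+H^{-2n}\big)$;*
3. *$|D_{\pi_0}(\pi^*)|=o(e^{-\Lambda})$ for all weights in $[0,1]$.*

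*Proof.* Choose $\kappa_0$ with $c_nk<\kappa_0<\kappa'$. Put $\gamma=\sqrt{\kappa_0/H}$ and $j=2n-1$.

**Dynamics.** Action $a_t$ appends a sign $x_t$ with mean $\gamma z_t$, where $z_t=1$ if $a_t=0$ and $z_t=-1/(A-1)$ otherwise. Under $\pi_0$ the signs are uniform. The ratio between two actions ranges over an interval of length at most $2\gamma A/((A-1)(1-\gamma^2))$. Hoeffding's lemma gives Eq.(1) for large $H$.

**An exact cancellation.** Define

$$u_t=Le^{k(t-1)/H},\qquad B_t=e^{(u_t-L)/n},\qquad b_t=B_{t+1}-B_t.$$

Then $b_t/B_t=(1+o(1))ku_t/(nH)$. Since $2B_sb_s\le B_{s+1}^2-B_s^2$,

$$\sum_{s<t}b_s^2\le(1+o(1))\,\frac{ku_tB_t^2}{2nH}.\tag{8}$$

Define positive measures on $c\in(0,\infty)$ by

$$N_t(dc)=\frac{e^{-L}c^{n-1}e^{-c}\,dc}{(n-1)!\,\prod_{s<t}(1+b_sc)},\qquad K_t(dc)=b_t\,c\,N_{t+1}(dc).$$

Because $N_t=(1+b_tc)N_{t+1}$, the following sum telescopes for every real vector $z$:

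$$\sum_{t=1}^H(z_t-1)\int\prod_{s<t}(1+b_scz_s)\,K_t(dc)=\int\prod_{s\le H}(1+b_scz_s)\,N_{H+1}(dc)-e^{-L}.\tag{9}$$

In the variable $r=B_tc$, the measure $N_t$ has density $e^{-u_t}r^{n-1}F_t(r)/(n-1)!$, where

$$F_t(r)=\frac{e^{-r/B_t}}{\prod_{s<t}(1+b_sr/B_t)}.$$

Let $\eta=\max_sb_s/B_s\to0$. Concavity of the logarithm and $B_t=1+\sum_{s<t}b_s$ give $e^{-r}\le F_t(r)\le(1+\eta r)^{-1/\eta}$. Three facts follow by dominated convergence, uniformly in $t$:

- $\int c^iN_t(dc)=O(e^{-u_t}B_t^{-i})$ for each fixed $i\ge0$.
- $K_t$ has mass $O(u_te^{-u_t}/H)$.
- The normalized moments of $K_t$ in the variable $B_{t+1}c$ converge to those of $r^ne^{-r}dr/n!$.

**Bounding the terms.** As in moment matching lower bounds [22], replace $K_t$ by its $n$-point Gauss quadrature $K_t'$. This is a positive measure with the same moments through degree $j$, and its nodes depend continuously on those moments [21].

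For the weight $r^ne^{-r}$, the nodes are the eigenvalues of the tridiagonal matrix with diagonal $2i+n+1$ for $0\le i<n$ and off-diagonal $\sqrt{i(i+n)}$ for $1\le i<n$. The largest node $r_n$ equals $2$ for $n=1$, and is at most $6n$ by Gershgorin's theorem. Thus $r_n^2/(4n)\le c_n$, and every node of $K'_t$ satisfies $c\le(r_n+o(1))/B_t$.

For each node $c$, consider the product law on $x_{<t}$ with means $\mu_s=b_sc/\gamma=O(\Lambda/\sqrt H)$. Write $c_nk/\kappa_0=1-2\tau$, so that $\tau>0$. By Eq.(8),

$$\tfrac12\sum_{s<t}\mu_s^2\le(1-2\tau+o(1))\,u_t.$$

Under this law the log density has mean $(1+o(1))\sum_s\mu_s^2/2$ and variance $O(u_t)$. By Chebyshev's inequality, it exceeds $(1-\tau)u_t$ with probability $o(1)$. Lemma 3 gives a function $0\le f_{t,c}\le2e^{(1-\tau)u_t}$ with the same moments through degree $j$. Set

$$\phi_t(x_{<t})=\int f_{t,c}(x_{<t})\,K'_t(dc).$$

For large $L$ we have $0\le\phi_t\le O(u_te^{-\tau u_t}/H)\le1/H$.

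**Reward.** Let

$$X=\sum_t\phi_t(x_{<t})\,(x_t/\gamma-1).$$

Let $\bar X$ be this sum stopped when its absolute value first reaches $\Lambda$, so that $|\bar X|\le2\Lambda$. The reward has mean

$$\frac12+\frac{\bar X-E_{\pi_0}\bar X}{16\Lambda}.$$

The stopped sum is a martingale when action $0$ is always played, and a supermartingale under every policy. So action $0$ is optimal everywhere, and we have a sign process.

Under $\pi_0$, the sum is a martingale with increments at most $1/\sqrt{\kappa_0H}$, minus a drift in $[0,1]$. Azuma's inequality gives $\|X\|_4=O(1)$ and a stopping probability of $e^{-\Omega(\Lambda^2)}$. Hence $\|X-\bar X\|_2=o(e^{-\Lambda})$.

**Verification.** When the signs have means $\gamma z_t$, the mean of $X$ is the polynomial $\sum_S\gamma^{|S|}\hat X(S)z_S$. By the two moment matchings, it agrees with Eq.(9) through degree $j$.

Its constant term is $-e^{-L}+O(e^{-\Lambda})$. Since $E_{\pi^*}\bar X=0$, claim 1 follows.

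For $1\le|S|\le j$, Eq.(9) gives $\gamma^{|S|}\hat X(S)=O(e^{-\Lambda})\prod_{s\in S}(b_s/B_{H+1})$. Using Eq.(8) and the bound on $\|X-\bar X\|_2$,

$$\sum_{1\le|S|\le j}\gamma^{2|S|}\hat{\bar X}(S)^2=O\Big(\frac{\Lambda e^{-2\Lambda}}H\Big).\tag{10}$$

The same sum over $|S|>j$ is at most $\gamma^{4n}\|\bar X\|_2^2=O(H^{-2n})$. Under uniform actions the $z_t$ are independent and centered, with variance at most one. So $Eq^2$ is at most the total of these two sums divided by $64\Lambda^2$, which proves claim 2.

Finally, $D_{\pi_0}(\pi^*)=\sum_t\omega_t\gamma\hat{\bar X}(\{t\})/(16\Lambda)$. Cauchy–Schwarz and Eq.(10) prove claim 3. ■

### 4.3 Comparisons

**Theorem 4**
*Fix $A\ge2$, $\kappa>0$, $n\ge1$ and $1\le p<2\exp(\kappa'/c_n)$. For all small enough $\varepsilon$ and all $H\ge1/\varepsilon$, there is a class $\Pi$ with $|\Pi|\le H^{2n+2}$ for which the following holds. Suppose an algorithm without resets has expected suboptimality at most $\varepsilon$ in every environment of control energy $\kappa$ with an optimal policy in $\Pi$. Then it needs more than*
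$$\min\{H\varepsilon^{-p},\ H^{2n}\}$$
*episodes. The algorithm may use unlimited computation and return any policy.*

*Proof.* Choose $0<k<\kappa'/c_n$ and $\eta>0$ with $2(1-\eta)e^k\ge p$. Apply Lemma 5 with $L=(1-\eta)\ln(1/\varepsilon)$. For small $\varepsilon$, we have $g\ge5\varepsilon$ and

$$Eq^2\le\nu:=\tfrac1{16}\max\{\varepsilon^p/H,\ H^{-2n}\}\le\varepsilon^2/16\le g^2/48.$$

Lemma 4 gives the claim. ■

**With Theorem 1.** Take $n=1$ and $\xi=e^{-\Lambda}$ in Lemma 5. The uniform policy has gradient at most $\xi$ for every choice of weights, yet its suboptimality is at least $\xi^{\exp(-k)}/(32\ln(1/\xi))$. As $A$ grows, $k$ can approach $\kappa$. So no weighting improves the exponent $e^{-\kappa}$.

**With Theorem 2.** For $n=1$ and $H\ge\varepsilon^{-p}$, more than $H\varepsilon^{-p}$ episodes are needed, and $p$ approaches $2e^\kappa$ as $A$ grows. Among bounds that are linear in $H\ln|\Pi|$ and cover every fixed $A$, the best exponent of $1/\varepsilon$ thus lies between $2e^\kappa$ and $7e^\kappa$.

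**With Theorem 3.** Suppose $C(\kappa,A)\,H^d\varepsilon^{-r}\ln|\Pi|$ episodes suffice without resets, where $d\ge1$ is an integer and $\exp(\kappa'/(9d))>d$. Take $n=d$, any $p$ with $2d\le p<2\exp(\kappa'/(9d))$, and $H=\lceil\varepsilon^{-p/(2d)}\rceil$. Theorem 4 demands $\varepsilon^{-p}$ episodes, so $r\ge p/2$. Therefore

$$r\ge\exp\big(\kappa'/(9d)\big).$$

No polynomial of fixed degree works for all $\kappa$, whatever its prefactor. The resets in Theorem 3 are necessary.

## 5. CONCLUSION

In environments of bounded control energy, a weak learner can be boosted to a globally near-optimal policy in polynomial time, provided only that its comparison class contains an optimal policy. A fixed ramp of weights over time takes the place of closure under policy improvement. The price is an exponent of order $e^\kappa$, which is unavoidable at linear cost in the horizon, and which resets remove. The guarantees are useful for small $\kappa$, and they concern mixture updates; we do not prove them for the additive Gibbs updates of [23]. It remains open to close the gap between $2e^\kappa$ and $7e^\kappa$, and to treat environments whose control energy is concentrated on a few unknown steps.
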